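# The threshold for estimating generalized tree and tour covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an edge-weighted graph and a family of vertex groups of size at most $k$, we ask for a cheapest tree (resp. closed walk) that meets every group. For $k=2$ this is the generalized tree (resp. tour) cover problem. In general it is the group Steiner tree (resp. generalized traveling salesman) problem.

For fixed $k$, we determine the best factor within which the optimal cost can be estimated in polynomial time, up to an additive constant independent of $k$, assuming $NP\not\subseteq BPP$. Let $\gamma$ be the core gap of the Steiner tree (resp. traveling salesman) game. For every fixed $\varepsilon>0$, the optimum can be estimated within $\gamma k+\varepsilon$, deterministically for trees and with randomization for tours. For $k\ge3$, it is $NP$-hard to estimate within $\gamma(k-2)$.

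The algorithms also choose the vertices to be connected, but do not construct a tree or tour attaining the bound. The exact values of the two core gaps remain open.

## Introduction

Let $G=(V,E)$ be a connected graph with costs $c:E\to\mathbb Q_+$. Let $\mathcal D$ be a family of nonempty subsets of $V$, called *groups*, each of size at most $k$. A tree or a tour (closed walk) *covers* $\mathcal D$ if it contains a vertex of every group. We denote the least cost of a covering tree (resp. tour) by $\mathrm{OPT}$.

The case $\mathcal D=E$ is due to Arkin, Halldórsson and Hassin [1]. Könemann, Konjevod, Parekh and Sinha [17] approximate both versions within 3, and Fujito [9] reaches 2 for trees. Nguyen [20] studies the generalized problems, where $\mathcal D\subseteq E$. These are equivalent to the case $k=2$, because any pair can be made an edge of prohibitive cost. He obtains the factor 3 for tours and also states it for trees (see Remark 1).

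For general $k$, Slavík [23] obtains $2k$ for trees and $3k/2$ for tours. Known integrality gap bounds improve the coefficients to $1.898$ [22] and to slightly less than $3/2$ [14]. For unbounded groups the factors are polylogarithmic [12]. In the other direction, both problems contain vertex cover in $k$-uniform hypergraphs. That problem is $NP$-hard within $k-1-\varepsilon$ for $k\ge3$ [7] and within $k-\varepsilon$ for $k\ge4$ [15]. The bound $k-\varepsilon$ holds for all $k\ge2$ under the Unique Games Conjecture (UGC) [16], of which a proof has been announced [21].

These results leave open how much the connectivity requirement adds to the factor $k$. We show that the answer is a constant from cooperative game theory.

A *rooted instance* consists of a weighted graph, a root $r$ and a set $U$ of terminals not containing $r$. For $A\subseteq U$, let $f(A)$ be the least cost of a tree (resp. tour) containing $A\cup\{r\}$. By linear programming duality,

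$$
\begin{aligned}
\mathrm{core}(U)&=\max\{w(U)\mid w\ge0,\ w(A)\le f(A)\text{ for all }A\subseteq U\}\\
&=\min\Big\{\sum_A\lambda_Af(A)\ \Big|\ \lambda\ge0,\ \sum_{A\ni u}\lambda_A\ge1\text{ for all }u\in U\Big\}.
\end{aligned}\tag{1}
$$

The *core gap* $\gamma_{\rm tree}$ (resp. $\gamma_{\rm tour}$) is the supremum of $f(U)/\mathrm{core}(U)$ over rooted instances with $f(U)>0$. We write $\gamma$ for either constant. Faigle, Fekete, Hochstättler and Kern [8] show that $4/3\le\gamma_{\rm tour}\le\rho$, where $\rho\le3/2$ is the integrality gap of the subtour relaxation. Known results give $8/7\le\gamma_{\rm tree}\le\ln4$, as we recall in Sections 1 and 4.

To *estimate* $\mathrm{OPT}$ within $\alpha$ is to output a number $b$ with $b\le\mathrm{OPT}\le\alpha b$. Our main result, Theorem 5, says that for fixed $k\ge3$, unless $NP\subseteq BPP$, the infimum of the factors achievable in randomized polynomial time lies between

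$$\gamma(k-2)\quad\text{and}\quad\gamma k .$$

The main difficulty is that $\gamma$ only asserts that good cost shares $w$ exist, while (1) has exponentially many constraints with $NP$-hard right-hand sides. Section 1 reduces the covering problems to computing such shares. Sections 2 and 3 compute them for trees and for tours, without knowing $\gamma$. They cut the instance into parts on which a nearly exact relaxation of (1) can be solved. Section 4 proves hardness and collects the results.

We use the following notation. For a vector $w$ and a set $S$, $w(S)=\sum_{u\in S}w_u$. We write $U^+=U\cup\{r\}$, $d$ for shortest-path distance, and $B(u,s)$ for the closed ball of radius $s$. A set is *$s$-separated* if all its pairwise distances exceed $s$. The length of a minimum spanning tree of $(S,d)$ is $\mathrm{mst}(S)$. It is at most twice the cost of any tree containing $S$, so $\mathrm{mst}(S')\le2\,\mathrm{mst}(S)$ for $S'\subseteq S$. Running times are polynomial for fixed $k$ and fixed accuracy. Randomized algorithms may fail with exponentially small probability.

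## 1 From cost shares to covers

An *$(\alpha,\delta)$-sharing* of a rooted instance is a vector $w\ge0$ on $U$ such that

$$w(A)\le f(A)+\delta f(U)\ \text{ for all }A\subseteq U,\qquad f(U)\le\alpha\,w(U).$$

In this section we assume that such sharings can be computed in polynomial time, with $\alpha\le3$ and $0<\delta\le1/(6k)$. We use the round-or-cut scheme of Carr, Fleischer, Leung and Phillips [5].

### 1.1 Algorithm

The case $\mathrm{OPT}=0$ is recognized from the components of the zero-cost edges. Otherwise, scale the costs to integers, so that $1\le\mathrm{OPT}\le2c(E)$.

For a root $r$ and a number $\beta$, let $Q(r,\beta)$ be the convex hull of the incidence vectors of the sets $C\ni r$ that meet every group and satisfy $f(C\setminus\{r\})\le\beta$. For $\beta=1,1+\delta,(1+\delta)^2,\dots$ and every $r$, run the ellipsoid method on $Q(r,\beta)$. Treat each query point $y$ as follows.

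**(1)** If $y$ violates $0\le y\le1$, or $y(D)\ge1$ for some $D\in\mathcal D$, return that inequality.

**(2)** Let $U=\{v\ne r\mid y_v\ge1/k\}$ and compute an $(\alpha,\delta)$-sharing $w$ of $U$.

**(3)** If $(1/k-3\delta)\,w(U)\le\beta$, stop the whole algorithm. Output $C=U^+$ and $b=\beta/(1+\delta)$.

**(4)** Otherwise return the inequality $\sum_{u\in U}w_ux_u\le\beta+3\delta\,w(U)$.

### 1.2 Performance guarantee

**Theorem 1** *Under the assumption above, the algorithm runs in polynomial time, $C$ meets every group, and*

$$b\le\mathrm{OPT}\le f(U)\le\frac{1+\delta}{1-3k\delta}\,\alpha k\,b .$$

**Proof:** A set $C'$ defining a vertex of $Q(r,\beta)$ satisfies $w(C'\cap U)\le\beta+\delta f(U)\le\beta+3\delta w(U)$. So the inequality of step (4) is valid. It is violated by $y$, since $\sum_u w_uy_u\ge w(U)/k$.

Hence each run, in polynomial time, either stops in step (3) or proves that $Q(r,\beta)$ is empty [11]. If $\beta\ge\mathrm{OPT}$, some $Q(r,\beta)$ is nonempty, so the algorithm stops. This gives $b\le\mathrm{OPT}$.

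By step (1), every group contains a vertex with $y_v\ge1/k$. Finally, $f(U)\le\alpha w(U)\le\alpha\beta/(1/k-3\delta)$. $\square$

If the sharing algorithm also builds a tree of cost at most $\alpha w(U)$, we obtain a cover with the same guarantee.

**Corollary 1** *We have $\gamma_{\rm tree}\le\ln4$. For fixed $k$ and $\varepsilon>0$, a covering tree of cost at most $(k\ln4+\varepsilon)\mathrm{OPT}$ can be constructed in polynomial time.*

**Proof:** Fix $m$. For $K\subseteq U^+$ with $|K|\le m$, let $c_K$ be the least cost of a tree containing $K$. The directed component relaxation has a variable $x_{K,v}\ge0$ of cost $c_K$ for each $v\in K$, and the constraints

$$\sum_{(K,v):\ K\cap S\ne\emptyset,\ v\notin S}x_{K,v}\ge1\qquad\text{for all }\emptyset\ne S\subseteq U .$$

Goemans, Olver, Rothvoß and Zenklusen [10] construct in polynomial time a Steiner tree of cost at most $\ln4+\delta$ times its value.

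Take an optimal dual solution $(z_S)$, and form $w$ by giving each $z_S$ to one element of $S$. By Borchers and Du [4], $A\cup\{r\}$ is connected by subsets $K$ of size at most $m$ with total cost at most $(1+1/\lfloor\log_2m\rfloor)f(A)$. Direct these subsets towards $r$. They satisfy the constraint of every $S$ meeting $A$, so their cost is at least $\sum_{S\cap A\ne\emptyset}z_S\ge w(A)$. Divide $w$ by $1+1/\lfloor\log_2m\rfloor$ and take $m$ large. $\square$

**Remark 1** For $k=2$ this factor is below $2.78$. We do not rely on the factor 3 stated for trees in [20]. Its proof discards the edges between unselected vertices. This can disconnect the selected ones, for example when a unit flow is split equally over three long paths.

In Sections 2 and 3 we assume $f(U)>0$ and positive integer costs. For this, contract the zero-cost edges and keep one element of $U^+$ from each contracted class that meets it, preferring $r$. The other terminals receive share 0.

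## 2 Cost shares for trees

### 2.1 Algorithm

Fix an integer $q\ge16$ and put $L=q^q$. Let $M$ be a minimum spanning tree of $(U^+,d)$. Let $n(t)$ be the number of its edges longer than $2t$, and let

$$e(t)=2t\,n(t)+(\text{total length of the edges of }M\text{ with length in }(t/q,2t]).$$

When $t$ runs over the integer powers of $q$, an edge of length $\ell$ contributes at most $2\ell$ in total to each of the two terms. So $\sum_te(t)\le4\,\mathrm{mst}(U^+)\le8f(U)$.

**(1)** For $s\in\{0,\dots,q-1\}$, put $t_j=q^{s-q}L^j$ for $0\le j\le J$, where $J$ is the first index with $t_J\ge c(E)$. Choose $s$ so that $\sum_je(t_j)\le8f(U)/q$. Put $t_{-1}=0$.

**(2)** View the edges as segments and let $h$ be the distance to $U^+$. Subdivide each edge at the maximum of $h$ and wherever $h$ equals some $t_j$. Now $h$ changes at unit rate along every edge. For $-1\le j<J$, let $E_j$ be the set of edges on which $t_j\le h\le t_{j+1}$. These sets partition the edges.

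**(3)** A *$j$-cluster* is a component of the subgraph induced by $\{h\le t_j\}$. Form $U_j$ by choosing one terminal in each $j$-cluster that does not contain $r$.

**(4)** For $0\le j<J$, form the graph $G_j$ by giving cost 0 to all edges outside $E_j$, and adding a *root edge* $ur$ of cost $a_j=t_{j+1}/q$ for each $u\in U$. Let $f_j$ be the tree cost function of $G_j$. Find $w^j\ge0$ on $U_j$ that maximizes $w^j(U_j)$ subject to

$$w^j(A)\le f_j(A)\quad\text{for all }A\subseteq U_j\text{ with }|A|\le2L.$$

**(5)** Output $w=(1+2/q)^{-1}\sum_jw^j$.

Steiner trees on a bounded number of terminals can be computed exactly, so the algorithm is polynomial.

Every cluster meets $U^+$. Two points of $U^+$ lie in the same $j$-cluster exactly when a chain in $U^+$ with steps of length at most $2t_j$ joins them. Indeed, a path of length at most $2t_j$ between points of $U^+$ stays in $\{h\le t_j\}$. Conversely, the points of $U^+$ nearest to the ends of an edge $uv$ are at distance at most $h(u)+c_{uv}+h(v)=2\max(h(u),h(v))$. In particular, $|U_j|=n(t_j)$.

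### 2.2 Performance guarantee

**Theorem 2** *For every fixed $\delta>0$, a $(\gamma_{\rm tree}+\delta,0)$-sharing can be computed in deterministic polynomial time.*

**Proof:** We first show that $w(A)\le f(A)$. Let $T$ be an optimal tree for $A$, rooted at $r$. Fix $j$ and mark the vertices of $A_j=A\cap U_j$.

While at least $L$ marks remain, take a lowest vertex whose subtree has at least $L$ marks. From its branches and its own mark, cut off a minimal collection with at least $L$ marks. Such a collection has fewer than $2L$ marks. This splits $T$ into edge-disjoint subtrees: a remainder containing $r$, and at most $|A_j|/L$ others. Adding a root edge to each of the others gives

$$w^j(A_j)\le c(T\cap E_j)+a_j|A_j|/L=c(T\cap E_j)+t_j|A_j|/q .$$

The path in $T$ from a vertex of $A_j$ to $r$ climbs from $h=0$ to $h=t_j$ inside that vertex's $j$-cluster. These clusters are disjoint, so

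$$c(T\cap E_{j-1})\ge(t_j-t_{j-1})|A_j|\ge t_j|A_j|/2.$$

Summing over $j$ gives $\sum_jw^j(A_j)\le(1+2/q)c(T)$, as required.

To bound $f(U)$, we buy edges in stages. Before stage $j$, the points of $U^+$ in each $j$-cluster are connected to each other. This is trivial for $j=0$, since $2t_0<1$.

At stage $j$, let $F$ be an optimal tree for $U_j$ in $G_j$. Contract the $j$-clusters and keep only the edges of $F\cap E_j$. Let $K_0,\dots,K_m$ be the components that contain a cluster, with $r$ in $K_0$. For $i\ge1$, the tree $F$ leaves $K_i$ either by a root edge or from a vertex with $h=t_{j+1}$. In the second case, $K_i$ costs at least $t_{j+1}-t_j\ge qa_j/2$. Therefore

$$c(F\cap E_j)+ma_j\le(1+2/q)f_j(U_j).$$

We buy the following.

- In each $K_i$, a minimal subtree connecting its clusters. If there are $p$ clusters, at most $2(p-1)$ edge ends lie in them.
- For each such edge end, a path of length $t_j$ to a point of $U^+$ in the same cluster. These paths cost at most $2t_jn(t_j)$ in total.
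- Edges of $M$ of length at most $a_j$, as long as one joins two different components of what has been bought. At most $m$ are needed.
- All edges of $M$ with length in $(a_j,2t_{j+1}]$.

The ends of every edge of $M$ of length at most $2t_{j+1}$ are now connected, which completes the stage. There is only one $J$-cluster, so

$$f(U)\le(1+2/q)\sum_jf_j(U_j)+8f(U)/q.$$

The program in step (4) relaxes the maximization in (1) for the rooted instance $(G_j,r,U_j)$. Thus $f_j(U_j)\le\gamma_{\rm tree}\,w^j(U_j)$, and

$$(1-8/q)f(U)\le(1+2/q)^2\gamma_{\rm tree}\,w(U).$$

It remains to take $q$ large. $\square$

## 3 Cost shares for tours

Root edges cannot be added so freely for tours, because they let a walk escape its parity constraints. We will allow such escapes only in dense regions, where parity is cheap to repair.

Removing dense regions from small scales to large ones is an idea of Bartal, Gottlieb and Krauthgamer [3] for doubling metrics. Random boundaries with portals go back to Arora [2]. Our metric is arbitrary, so a boundary may need very many portals. Lemma 3 bounds their cost over all scales together, in the spirit of the multiscale sums of Jones [13].

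We work in the metric $(U^+,d)$. Let $\Delta$ be its diameter and let $\tau=f(U)\ge2\Delta$. A tour is viewed as a connected multigraph with even degrees, possibly a single point. Its length is denoted $d(X)$. We use the following *parity correction*: every even set of vertices of a connected graph is the set of odd-degree vertices of some subgraph.

Fix a large integer $q\ge48$ and put $\kappa=q4^{q+1}$. Constants in $O(\cdot)$ do not depend on $q$.

### 3.1 Sparse pieces

A *piece* is a triple $(P,Z,t)$ with $\emptyset\ne Z\subseteq P\subseteq U^+$ such that

- $Z$ is $t$-separated, and every point of $P$ is within $2t$ of $Z$;
- $\mathrm{mst}(P\cap B(u,s))\le\kappa s$ for all $u\in P$ and $s\le t/\kappa$.

The points of $Z$ are its *centers*. Identifying them into one root gives a rooted instance with terminals $P\setminus Z$ and metric

$$d_P(u,v)=\min\{d(u,v),\ d(u,Z)+d(v,Z)\}.$$

Let $f_P$ be its tour cost function and $\mathrm{core}_P$ its value in (1).

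The prize-collecting TSP asks for a tour minimizing its length plus the penalties of the unvisited points. Chan, Jiang and Jiang [6] give a randomized polynomial-time $(1+\eta)$-approximation for every fixed $\eta>0$ in metrics of bounded doubling dimension. These are the metrics in which every ball is covered by boundedly many balls of half its radius.

**Lemma 1** *Given a piece, one can compute in randomized polynomial time a vector $0\le w^P\le4t$ on $P$, zero on $Z$, with $w^P(P)\ge\mathrm{core}_P-t/q$, such that every tour $X$ on points of $P$ that contains a center satisfies*

$$w^P(V(X))\le(1+5/q)\,d(X)+t/q .$$

**Proof:** Let $\sigma=t/\kappa$ and $m=q\kappa+1$. A *patch* consists of the root and the terminals in a union of at most $m$ balls $B(u,\sigma)$ with $u\in P$. There are polynomially many patches. Each has a tour of $d_P$-length at most $m(2\kappa\sigma+4t)=6mt$.

We check that patches have bounded doubling dimension. For $u\in P$ and $s\le\sigma$, an $(s/2)$-separated subset of $P\cap B(u,s)$ has at most $4\kappa+1$ points, since its $\mathrm{mst}$ is at most $2\kappa s$. Applying this twice covers $P\cap B(u,s)$ by boundedly many sets of diameter at most $s/2$.

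At most $m$ centers are within $\sigma$ of the terminals of a patch, because $4\sigma\le t$. So a $d_P$-ball of radius $s\le\sigma$ in a patch is covered by $m+1$ balls of radius $s$ for $d$. For $s>\sigma$, the whole patch is covered by boundedly many sets of diameter at most $\sigma/2$. This proves the bound on the dimension.

Given $w$, run the algorithm of [6] on every patch, with penalties $w$, a prohibitive penalty on the root, and $\eta=1/(6mq)$. Its additive error is at most $t/q$. If it returns a tour of length $\ell$ with terminal set $A$ and $w(A)>\ell$, we have a violated inequality that is valid for (1). Otherwise we *accept* $w$, and then

$$w(A)\le f_P(A)+t/q\quad\text{whenever }A\text{ lies in a patch.}\tag{2}$$

For each multiple $\beta$ of $t/q$ in $[0,4t|P|]$, run the ellipsoid method with this oracle and the constraints $0\le w\le4t$ and $w(P)\ge\beta$. The feasible vectors $w$ of (1) lie in this box. So some vector is accepted whenever $\beta\le\mathrm{core}_P$. Let $w^P$ be the accepted vector of largest sum.

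Now traverse $X$ from a center. Split it greedily into maximal subwalks of length at most $qt$, dropping one edge between consecutive subwalks. The number $N$ of dropped edges is at most $d(X)/(qt)$. Each subwalk lies in a patch. Join the $2N$ new ends to $Z$ and apply (2). This gives

$$w^P(V(X))\le d(X)+4tN+(N+1)t/q\le(1+5/q)\,d(X)+t/q.\qquad\square$$

### 3.2 Algorithm

Let $W_1,\dots,W_J$ be consecutive blocks of $q$ powers of two, in increasing order. The last block ends with the largest power of two not exceeding $\Delta/q$. The first lies below half the minimum distance. Polynomially many blocks suffice.

**Procedure 1.** Decomposition into pieces

Input: $(U^+,d)$ and $r$.

Output: A family of pieces.

Set $V_1=U^+$. For $j=1,\dots,J$, do the following.

**(1)** Choose $t=t_j$ uniformly from $W_j$. Call $u\in V_j$ *heavy* if $\mathrm{mst}(V_j\cap B(u,t/4))>qt$.

**(2)** Among $r$ and the heavy points, choose a maximal $t$-separated set $Z_j$ containing $r$. Let $z(u)$ be a point of $Z_j$ nearest to $u$, and let $h(u)=d(u,z(u))$.

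**(3)** Choose $\theta$ uniformly from $[t,2t]$. Let $\mathrm{In}=\{u\in V_j\mid h(u)\le\theta\}$ and $\mathrm{Out}=V_j\setminus\mathrm{In}$.

**(4)** Let $R_j$ be a maximal spanning forest of the graph joining points of $Z_j$ at distance at most $8t$. For each component $Z$, output $(P,Z,t)$, where $P=\{u\in\mathrm{In}\mid z(u)\in Z\}$.

**(5)** Set $V_{j+1}=\mathrm{Out}\cup Z_j$.

Finally, output $(V_{J+1},\{r\},\Delta)$.

We apply Lemma 1 to every piece and put $w=\sum_Pw^P$. Every terminal is a non-center point of exactly one piece. The algorithm returns the average of $w$ over polynomially many independent runs.

### 3.3 Performance guarantee

**Lemma 2** *Every triple output by Procedure 1 is a piece.*

**Proof:** Only the bound on spanning trees needs checking. For $u\in V_{i+1}$ and $S\subseteq V_{i+1}\cap B(u,t_i/4)$ we have $\mathrm{mst}(S)\le2qt_i$. Indeed, if $u\in Z_i$, then $S\subseteq\{u\}$. Otherwise $u$ was not heavy at stage $i$, since heavy points are within $t_i$ of $Z_i$.

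The piece of stage 1 is a single point. Consider a triple $(P,Z,t)$ of stage $j\ge2$, counting the last triple as stage $J+1$. We have $t_i\le2^{2q-1}t_{i-1}$ for $2\le i\le J$, and $\Delta<q2^qt_J$. Hence $t/\kappa\le t_{j-1}/4$.

Given $u\in P$ and $s\le t/\kappa$, let $i<j$ be the least index with $s\le t_i/4$. If $i=1$, then $P\cap B(u,s)=\{u\}$. Otherwise $t_i<2^{2q+1}s$. Since $P\subseteq V_{i+1}$, we get $\mathrm{mst}(P\cap B(u,s))\le2qt_i\le\kappa s$. $\square$

The next lemma replaces the packing bound of a doubling metric. The function $\varphi$ does not depend on $Y$ or $Z$.

**Lemma 3** *There is a nonincreasing function $\varphi:(0,\infty)\to[0,\tau]$ with the following property. Let $0<s\le t$ and $Y,Z\subseteq U^+$. If $Y$ is $s$-separated and all its points are within $t$ of $Z$, then*

$$s|Y|\le4\big(\varphi(s/4)-\varphi(4t)\big)+20t|Z| .$$

**Proof:** Embed $U^+$ isometrically in $\ell_\infty^{|U^+|}$. Consider finite trees drawn in this space with straight edges, ignoring crossings. Let $\varphi(s)$ be the infimum length of such a tree that passes within distance $s$ of every point of $U^+$.

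The claim is trivial if $|Y|\le1$. Otherwise, let $\Gamma$ be a tree admissible for $\varphi(s/4)$, and let $\Omega$ be the union of the closed balls of radius $2t$ around $Z$. The open balls of radius $s/2$ around the points of $Y$ are disjoint and lie in $\Omega$. The tree comes within $s/4$ of the center of each such ball and also leaves it. So $\Gamma$ has length at least $s|Y|/4$ in $\Omega$.

Subdivide $\Gamma$ so that every edge has length at most $t$ and either lies in $\Omega$ or has no interior point in $\Omega$. For each vertex $p\in\Omega$, choose $\zeta(p)\in Z$ within $2t$ of $p$.

Delete the edges in $\Omega$ and split what remains at the vertices in $\Omega$. This leaves subtrees $Q$, each with a vertex in $\Omega$. Attach each $Q$ by a *stem* $p\zeta(p)$ at one such vertex $p$. We obtain a forest with one component for each point in the image of $\zeta$.

Since $\Gamma$ was connected, the following *links* together connect this forest:

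- $\zeta(p)\zeta(p')$, of length at most $5t$, for each deleted edge $pp'$;
- $p\zeta(p)$, of length at most $2t$, for each vertex $p\in\Omega$ of each $Q$.

Choose fewer than $|Z|$ links to obtain a tree.

Consider a subtree $Q$ at which no chosen link ends, and let $a\le2t$ be the length of its stem. Root $Q$, together with its stem, at the end of the stem in $Z$. Take a deepest point, go up by $a$, and delete everything below the point reached. This saves at least $a$, and every deleted point is within $a$ of the remaining tree. Every other stem is charged to a link of the second kind.

The new tree has length at most $\mathrm{length}(\Gamma)-s|Y|/4+5t|Z|$. It passes within $3t$ of every point of $\Gamma$, so it is admissible for $\varphi(4t)$. Take the infimum over $\Gamma$. $\square$

We now define portals for stage $j$. They are used only in the analysis. Let $s_i=2^{-i}t$ for $i\ge0$. For each side $S\in\{\mathrm{In},\mathrm{Out}\}$, let $N_i^S$ be a maximal $s_i$-separated subset of

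$$\{u\in S\mid |h(u)-\theta|\le s_i\}.$$

Its points are the *portals*. Almost surely, only finitely many of these sets are nonempty. Join every point of $N^S_{i+1}$ to a point of $N_i^S$ within distance $s_i$. Join every $u\in N_0^S$ to $z(u)$, which is within $3t$. Call the resulting graph $F_j^S$. Finally, put

$$\Lambda=\mathbb E\sum_jt_j|Z_j| .$$

**Lemma 4** $\ \mathbb E\sum_j\big(d(F_j^{\rm In})+d(F_j^{\rm Out})+d(R_j)\big)=O(\tau/q+\Lambda)$.

**Proof:** Condition on everything that precedes the choice of $\theta$ at stage $j$. Let $Y_i$ be a maximal $(s_i/2)$-separated subset of $\{u\in V_j\mid h(u)\le3t\}$. It does not depend on $\theta$.

Map each point of $N_i^S$ to a point $y\in Y_i$ within $s_i/2$. This map is injective, and its images satisfy $|h(y)-\theta|\le3s_i/2$. Hence $\mathbb E|N_i^S|\le3\cdot2^{-i}|Y_i|$.

We have $d(F_j^S)\le3\sum_is_i|N_i^S|$. Lemma 3, with parameters $s_i/2$ and $3t$, therefore gives

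$$\mathbb E\,d(F_j^S)\le9\sum_i2^{-i}s_i|Y_i|=O\big(g(t)+t|Z_j|\big),$$

where

$$g(t)=\sum_{i\ge0}2^{-i}\big(\varphi(2^{-i-3}t)-\varphi(16t)\big).$$

By telescoping, the sum of $g(t)$ over all powers of two is at most $\sum_i2^{-i}(i+7)\tau=16\tau$. Each power is chosen with probability at most $1/q$, so $\mathbb E\sum_jg(t_j)\le16\tau/q$. Also $d(R_j)\le8t_j|Z_j|$. $\square$

**Lemma 5** *For every $A\subseteq U$, one can choose in each piece a tour $X_P$ on points of $P$, containing $A\cap P$ and the centers, such that*

$$\mathbb E\sum_Pd(X_P)\le f(A)+O(\tau/q+\Lambda).$$

**Proof:** We maintain a tour $X_j$ on points of $V_j$ that contains $r$ and $A\cap V_j$. We start with an optimal tour for $A$. The last piece receives $X_{J+1}$.

*Construction.* At stage $j$, the set $V_j$ is partitioned into $\mathrm{Out}$ and the pieces of that stage. Different pieces are more than $4t$ apart. An edge of $X_j$ inside a piece goes to that piece, and an edge inside $\mathrm{Out}$ goes to $X_{j+1}$. Any other edge $uv$, of length $\ell$, is *cut*, and is replaced as follows.

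- If $\ell\le t$, we may suppose $u\in\mathrm{In}$ and $v\in\mathrm{Out}$. Both $h(u)$ and $h(v)$ are within $\ell$ of $\theta$. Choose $i$ with $\ell\le s_i<2\ell$. The piece of $u$ receives an edge from $u$ to $N_i^{\rm In}$, and $X_{j+1}$ receives an edge from $v$ to $N_i^{\rm Out}$. Each has length at most $s_i$.
- If $\ell>t$, then for each end $x\in\mathrm{In}$, the piece of $x$ receives the edge $xz(x)$, and this end of $uv$ is moved to $z(x)$. The moved edge, of length at most $\ell+4t$, goes to $X_{j+1}$.

Within a piece $P$, the graph $F_j^{\rm In}\cup R_j$ connects all portals and centers. Every vertex of $X_j$ in $P$ is joined to a portal or center by the edges that $P$ received. Only portals and centers can have odd degree. Adding this connected graph, and a subgraph of it for parity correction, gives $X_P$.

For $X_{j+1}$, let $H=F_j^{\rm Out}\cup R_j$, viewed as a graph on $V_{j+1}$. In the first case above, the portal of $v$ is joined in $H$ to a center whose distance from $v$ is at most $s_i+\dots+s_0+3t\le5t$. Since $d(v,z(u))\le3t$, that center and $z(u)$ lie in the same component of $R_j$.

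Map each $v\in\mathrm{Out}$ to its component of $H$, and each $u\in\mathrm{In}$ to the component of $z(u)$. Apart from loops, $X_j$ then has the same image as the edges given to $X_{j+1}$. This image is connected and has even degrees. Add $H$, correct parity inside each component of $H$, and keep the component of $r$. The result is the required tour $X_{j+1}$.

*Cost.* New edges may be cut again at later stages, so we use the potential

$$\psi_j(\ell)=\ell+\frac{12}{q}\sum_{t\in W_j\cup\dots\cup W_J}\min(\ell^2/t,\ t).$$

Let $\psi_j(X)$ be its sum over the edges of $X$. Over powers of two, $\sum_{t>\ell}2\ell/t\le4$. Thus $\psi_j$ is increasing, with slope at most $1+48/q\le2$. Also $\psi_j(0)=0$ and $\psi_{J+1}(\ell)=\ell$.

Consider the contribution of an edge of $X_j$ of length $\ell$ to $\psi_{j+1}(X_{j+1})+\sum d(X_P)$, where the sum is over the pieces of stage $j$.

- An uncut edge contributes at most $\psi_{j+1}(\ell)$.
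- If $\ell\le t$, the edge is cut with probability at most $\ell/t$, and then contributes at most $6\ell$.
- If $\ell>t$, it contributes at most $\psi_{j+1}(\ell)+12t$.

Averaging over $\theta$ and $t\in W_j$, its expected contribution is at most $\psi_j(\ell)$. The portal graphs and $R_j$ contribute at most a constant times their length. Now sum over $j$, and use Lemma 4 and $\psi_1(X_1)\le f(A)+48\tau/q$. $\square$

**Lemma 6** *For $q$ large enough, $\Lambda=O(\tau/q)$.*

**Proof:** Apply Lemma 5 with $A=U$. For a piece $(P,Z,t)$ of stage $j\le J$, the sets $V_j\cap B(z,t/4)$, $z\in Z$, lie in $P$ and are more than $t/2$ apart. Shortcut $X_P$ to their union. Replace each edge between two of these sets by the two edges from its ends to their centers. The length does not increase, and each set becomes connected.

Every center other than $r$ is heavy, so $d(X_P)\ge qt\,|Z\setminus\{r\}|$. Since $\sum_jt_j\le2\Delta/q\le\tau/q$, we obtain

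$$q(\Lambda-\tau/q)\le\tau+O(\tau/q+\Lambda).$$

For large $q$, the term in $\Lambda$ on the right is absorbed on the left. $\square$

**Theorem 3** *For every fixed $\delta>0$, a $(\gamma_{\rm tour}+\delta,\delta)$-sharing can be computed in randomized polynomial time.*

**Proof:** The expected sum of the parameters $t$ of all pieces is at most $\Lambda+\Delta=O(\tau)$. So Lemmas 1, 5 and 6 give

$$\mathbb E\,w(A)\le f(A)+O(\tau/q)\qquad\text{for every }A\subseteq U.\tag{3}$$

Conversely, take an optimal tour for $f_P$ in each piece. In the metric $d$, it is a union of walks that begin and end at centers. For a piece of stage $j\le J$, add its component of $R_j$ and correct parity, at a cost of at most $16t|Z|$. This gives a tour through $P$. The last piece needs no correction.

The centers of stage $j$ belong to $V_{j+1}$, so the union of all these tours is a tour through $U^+$. By the definition of $\gamma_{\rm tour}$ and Lemma 1,

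$$\tau\le\gamma_{\rm tour}\,\mathbb E\sum_P\mathrm{core}_P+16\Lambda\le\gamma_{\rm tour}\,\mathbb E\,w(U)+O(\tau/q).\tag{4}$$

Every coordinate of $w$ lies in $[0,4\Delta]$. By Hoeffding's inequality, the average of polynomially many runs is within $\tau/(q|U|)$ of $\mathbb Ew$ in every coordinate, except with exponentially small probability. This average then satisfies (3), for all $A$ at once, and (4). Take $q$ large. $\square$

## 4 Hardness of generalized tree and tour covers

We turn a rooted instance with a large core gap into a hardness proof. Kumar, Manokaran, Tulsiani and Vishnoi [19] convert fractional solutions into hardness proofs in a similar spirit, for covering problems with linear objectives.

Let $k\ge3$ and $p_0=1/(k-1)$. Alternatively, assume the UGC and let $k\ge2$ and $p_0=1/k$. The reductions of Dinur, Guruswami, Khot and Regev [7] and of Khot and Regev [16], respectively, prove the following.

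*For every small $\delta>0$, there are a rational $p\in[p_0,p_0+\delta]$ and a constant $m$ for which the following problem is $NP$-hard. The input is a hypergraph with edges of size at most $k$. Its vertices are the pairs $(x,a)$ with $x\in X$ and $a\in\{0,1\}^{m_x}$, where $m_x\le m$. The weight of $(x,a)$ is $\nu(x)p^{|a|}(1-p)^{m_x-|a|}$, for a probability distribution $\nu$ on $X$. One must distinguish between:*

- *Yes: there are $X_0\subseteq X$ with $\nu(X_0)\ge1-\delta$, and indices $i(x)$, such that $\{(x,a)\mid x\notin X_0\text{ or }a_{i(x)}=1\}$ is a vertex cover.*
- *No: every vertex cover has weight at least $1-\delta$.*

**Theorem 4** *Let $k$ and $p_0$ be as above. Fix a rooted instance with $f(U)>0$, and a random set $A\subseteq U$ that contains each terminal with probability at least $p_0$. For groups of size at most $k$, it is $NP$-hard to estimate $\mathrm{OPT}$ within any constant factor less than $f(U)/\mathbb Ef(A)$.*

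**Proof:** Let $\beta=\mathbb Ef(A)$. Replacing $A$ by $U$ with probability $2\delta$ raises all marginals to at least $p$. Deleting terminals at random then lowers them to exactly $p$. So there is a distribution $\mu$ with all marginals equal to $p$ and mean cost at most $\beta+2\delta f(U)$. We may take $\mu$ rational, by choosing a basic solution that minimizes the mean cost.

For each $x\in X$ and each tuple $\omega=(A_1,\dots,A_{m_x})$ of sets in the support of $\mu$, make a copy of the rooted instance. Multiply its costs by the *weight* $\nu(x)\prod_i\mu(A_i)$. Identify the roots of all copies into one vertex $r$, and make $\{r\}$ a group.

For $u\in U$, let $\pi_u$ send the copy $(x,\omega)$ to the hypergraph vertex $(x,a)$, where $a_i=1$ exactly when $u\in A_i$. The total weight of the preimages of a vertex equals the weight of that vertex. For every $u$, every hyperedge, and every choice of one $\pi_u$-preimage of each of its vertices, make a group of the occurrences of $u$ in the chosen copies. The construction has polynomial size.

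In the Yes case, serve $A_{i(x)}$ in the copy $(x,\omega)$ if $x\in X_0$, and serve $U$ otherwise. This meets every group, so $\mathrm{OPT}\le\beta+3\delta f(U)$.

In the No case, take any cover and fix $u$. Consider the hypergraph vertices for which $u$ is visited in all preimages. They form a vertex cover, since otherwise some group would be missed. So the copies in which $u$ is not visited have weight at most $\delta$.

Consequently, all of $U$ is visited in copies of total weight at least $1-|U|\delta$. The copies meet only in $r$, so $\mathrm{OPT}\ge(1-|U|\delta)f(U)$. Take $\delta$ small. $\square$

We can now state the main result.

**Theorem 5** *Consider covering trees with $\gamma=\gamma_{\rm tree}$, or covering tours with $\gamma=\gamma_{\rm tour}$. Fix $k\ge2$ and $\varepsilon>0$, and let all groups have size at most $k$.*

*(a) In polynomial time, one can compute a number $b\le\mathrm{OPT}$ and a set $C$ meeting every group, such that some tree (resp. tour) containing $C$ costs at most $(\gamma k+\varepsilon)b$. The algorithm is deterministic for trees and randomized for tours.*

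*(b) For $k\ge3$, it is $NP$-hard to estimate $\mathrm{OPT}$ within $\gamma(k-2)$. Under the UGC, it is $NP$-hard within $\gamma(k-1)$ for every $k\ge2$.*

**Proof:** Part (a) follows from Theorems 1, 2 and 3.

For (b), let $\lambda$ be optimal in (1) and let $\xi=-\ln(1-p_0)$. Select each set $A$ independently with probability $1-e^{-\xi\lambda_A}$, and take the union of the selected sets. It contains each terminal with probability at least $p_0$. Since $f$ is subadditive, its mean cost is at most $\xi\,\mathrm{core}(U)$.

Choose instances whose ratio $f(U)/\mathrm{core}(U)$ approaches $\gamma$. Theorem 4 then gives hardness for every factor less than $\gamma/\xi$. Finally, $1/\xi>1/p_0-1$. $\square$

The additive loss disappears for instances in which $\lambda$ has small total weight.

**Corollary 2** *Assume the UGC and let $k\ge2$. It is $NP$-hard to estimate $\mathrm{OPT}$ within any constant factor less than $4k/3$ for tours, or less than $8k/7$ for trees. If $\gamma_{\rm tour}=4/3$, as the conjecture $\rho=4/3$ would imply, the bound for tours matches Theorem 5(a) for every $k$.*

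**Proof:** Suppose $\lambda$ is feasible in (1) and $\sum_A\lambda_A\le2$. Choose $A$ with probability $\lambda_A/k$, and the empty set otherwise. Theorem 4 gives hardness below $kf(U)/\sum_A\lambda_Af(A)$. We apply this to two classical gap examples.

For tours, join $r$ to another vertex by three disjoint paths of $m\ge2$ unit edges, and let all vertices except $r$ be terminals. Weight $1/2$ on each of the three cycles has cost $3m$. In a tour, the edges of one path all have multiplicities of the same parity, and at most one of them is unused. This parity is even for at least one path. Hence $f(U)\ge4m-2$.

For trees, use Skutella's graph (see [18]) with unit costs. There is one terminal and one Steiner vertex for each nonzero vector of $\mathbb F_2^3$. The Steiner vertex $a$ is adjacent to $r$ and to the four terminals $u$ with $a\cdot u=1$. Weight $1/4$ on each of the seven stars has cost $35/4$. Any two Steiner vertices miss a common terminal, so $f(U)\ge10$. $\square$

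For the generalized covers of [20], these lower bounds are $8/3$ and $16/7$. The sharing algorithms also have a consequence without groups: in Theorems 2 and 3, output $w(U)/(1+\delta)$.

**Corollary 3** *For every fixed $\varepsilon>0$, the optimal cost of a Steiner tree can be estimated within $\gamma_{\rm tree}+\varepsilon$ in polynomial time. The optimal cost of a metric traveling salesman tour can be estimated within $\gamma_{\rm tour}+\varepsilon$ in randomized polynomial time.*

## 5 Open problems and discussion

The first question is the value of the two core gaps. Any better upper bound on $\gamma$, even a nonconstructive one, improves the guarantee of the algorithms above without changing them. Any single instance with a larger gap improves the hardness bound for large $k$. In particular, proving $\gamma_{\rm tour}=4/3$ would suffice for estimating metric TSP within $4/3+\varepsilon$. We do not know whether $\gamma_{\rm tour}=\rho$.

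Theorem 5(a) uses the definition of $\gamma$ to assert that a cheap tree or tour exists. We do not know how to construct one within the same factor. The construction in Corollary 1 achieves $k\ln4+\varepsilon$ for trees.

Finally, our reduction uses cheap edges that need not be covered. It therefore gives no new lower bound for the original tour cover problem, $\mathcal D=E$, for which the factor 2 may be attainable.
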